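\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\PP}{\mathbb{P}}

\title{Batch Processor Sharing with General Service Time:\\
Closed Form, Concavity and Convex Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stable Processor-Sharing queue with Poisson batch arrivals, where the batch size has a finite second moment and the job sizes are i.i.d.\ with a finite mean. We express the expected conditional response time $\alpha(x)$ through the difference of two independent FCFS waiting times, which extends Osipova's hyper-exponential formula to all job size distributions. We then prove that $\alpha$ is concave whenever the job size has a nonincreasing density or a nondecreasing mean residual life. For a unimodal density, $\alpha$ is concave if and only if the job arrival rate is at most twice the density at zero. We also prove that increasing the job size in the convex order never increases $\alpha(x)$ or the expected sojourn time. For Two Level Processor Sharing we obtain explicit response times and, for continuous job size distributions, a necessary and sufficient condition for concavity above every threshold.
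\end{abstract}

\noindent\textbf{Key-words:} Batch Processor Sharing, Two Level Processor Sharing, renewal function, concavity, convex order.

\section{Introduction}

A Processor-Sharing (PS) server splits its capacity evenly among the jobs present. With single Poisson arrivals, the expected response time of a job is linear in its size and depends on the job size distribution only through the load \cite{Kl}. Both properties are lost in Batch Processor Sharing (BPS), where the jobs arrive in groups.

Kleinrock, Muntz and Rodemich \cite{KMR} derived an integral equation for the derivative of the expected conditional response time $\alpha(x)$ in BPS. They solved it for tails equal to a polynomial times an exponential. Bansal \cite{Ba} reduced it to a linear system for distributions with a rational Laplace transform. Avrachenkov, Ayesta and Brown \cite{AAB} treated general distributions and obtained uniqueness, bounds and asymptotics. Osipova \cite{Os} found $\alpha$ explicitly for hyper-exponential job sizes, and this is the result that we improve. Grishechkin \cite{Gr} described the transform of the sojourn time by nonlinear integral equations; see also \cite{Lu}.

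Less is known about the qualitative behaviour of $\alpha$. Its concavity was conjectured in \cite{AAB}. Kim and Kim \cite{KK08} showed that the conjecture is false in general, while it holds for hyper-exponential job sizes \cite{KK08,Os}. For phase-type job sizes, Kim and Kim \cite{KK07} observed numerically that less variable sizes lead to a larger expected sojourn time.

We prove three results for the stable BPS queue with a finite mean job size and a finite second moment of the batch size. Let $\Lambda$ be the job arrival rate and $\Bb$ the tail of the job size distribution.
\begin{itemize}
\item Theorem~\ref{th:formula} gives $\alpha$ explicitly for every job size distribution.
\item Theorem~\ref{th:concave} shows that $\alpha$ is concave if $(1-\Lambda\int_0^x\Bb)^{1/2}$ is convex in $x$. This covers, at every load, all nonincreasing densities and all distributions with a nondecreasing mean residual life. For a unimodal density $\beta$ the criterion is exact: $\alpha$ is concave if and only if $\Lambda\le2\beta(0+)$.
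\item Theorem~\ref{th:order} shows that $\alpha(x)$, for each $x$, and the expected sojourn time are nonincreasing in the convex order of the job size. This proves the above observation of \cite{KK07}, with variability understood in the convex order, for arbitrary distributions.
\end{itemize}

The first result comes from recognizing in the equation of \cite{KMR} the covariance equation of a self-exciting point process, whose solution is due to Hawkes \cite{Ha}. The other two are the main contribution and are, to our knowledge, new. They rest on inequalities for renewal measures. One of them is a square-root counterpart of the classical principle that log-convex data give a concave renewal function, which goes back to Kaluza \cite{Ka}; see also \cite{Br,Sh,KRS}.

BPS also describes the low priority queue of Two Level Processor Sharing (TLPS), a discipline that favours short jobs. We extend the TLPS formulas of \cite{Os} to general job sizes. For continuous distributions we show that the square-root condition is necessary and sufficient for concavity above every threshold.

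Section~\ref{sec:BPS} deals with BPS and Section~\ref{sec:TLPS} with TLPS. Two technical lemmas are proved in the Appendix.

\section{The Analysis of the Batch Processor Sharing Queue}\label{sec:BPS}

\subsection{Main definitions}

Batches arrive at a unit speed PS server as a Poisson process of rate $\lambda$. The mean batch size is $\overline n$, and $\Lambda=\lambda\overline n$. A tagged job is accompanied in its batch by $b$ other jobs on average, where $0<b<\infty$. The job sizes are positive, i.i.d.\ and independent of the arrivals. They have distribution function $B$, tail $\Bb=1-B$ and mean $m$. Throughout, $\rho=\Lambda m<1$.

Let $\alpha(x)$ be the stationary expected response time of a job of size $x$. We use the following known facts \cite{KMR,Kl,AAB}. We have $\alpha(x)=\int_0^x\alpha'(y)dy$, the expected sojourn time $\Tb^{BPS}=\int_0^\infty\alpha'(x)\Bb(x)dx$ is finite, and $\alpha'\ge0$ satisfies
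\begin{equation}\label{eq:KMR}
\alpha'(x)=\Lambda\int_0^\infty\alpha'(y)\Bb(x+y)dy+\Lambda\int_0^x\alpha'(y)\Bb(x-y)dy+b\Bb(x)+1 .
\end{equation}

Put $k(x)=\Lambda\Bb(x)$ for $x\ge0$ and $k(x)=0$ for $x<0$. For functions on the positive half-line define
\begin{gather*}
Kf(x)=\int_0^xk(x-t)f(t)dt,\qquad K^*f(x)=\int_x^\infty k(t-x)f(t)dt,\\
Hf(x)=\int_0^\infty k(x+t)f(t)dt .
\end{gather*}
We identify an integrable function with the measure having this density. The unit mass at $0$ is $\delta$, and $\check\nu$ is the image of a measure $\nu$ under $x\mapsto-x$. Let
\[
r=\sum_{n\ge1}k^{*n},\qquad R=\delta+r,\qquad V=R*\check R .
\]
The mass of $R$ is $1/(1-\rho)$, and $r=k*R\le\Lambda/(1-\rho)$. By the Pollaczek--Khinchine formula, $(1-\rho)R$ is the law of the stationary waiting time $W$ in the FCFS M/G/1 queue with \emph{single} arrivals at rate $\Lambda$ and job size distribution $B$. The measure $V$ is the sum of $\delta$ and the density $v(|x|)$, where
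\begin{equation}\label{eq:v}
v(x)=\int r(x+y)R(dy)=r(x)+\int_0^\infty r(y)r(x+y)dy,\qquad x\ge0 .
\end{equation}

If $k_0,k_1$ are two kernels of mass less than one, the corresponding measures satisfy $(\delta-k_i)*R_i=\delta$. Hence
\begin{equation}\label{eq:res}
R_1-R_0=R_1*R_0*(k_1-k_0).
\end{equation}
In particular, $R$ and $V$ depend continuously, in total variation, on $k\in L^1$.

We call $B$ \emph{regular} if $k$ has a bounded continuous derivative on $[0,\infty)$. In this case $r=k+Kr$ gives
\begin{equation}\label{eq:dr}
r'(x)=k'(x)+\Lambda r(x)+\int_0^xk'(s)r(x-s)ds .
\end{equation}
As $\int_0^\infty|k'|=\Lambda$, the derivatives $r'$ and $v'$ are then bounded and continuous. Regularity is assumed only in lemmas.

\subsection{The expected conditional sojourn time}

The next lemma is the solution of the covariance equation of \cite{Ha}. We include its short proof.

\begin{Lemma}\label{lem:v}
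The function $v$ is bounded, and for $x\ge0$
\begin{equation}\label{eq:veq}
v(x)=k(x)+\int_0^\infty k(s)v(|x-s|)ds=k(x)+Kv(x)+Hv(x).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eq:v}, $v\le\Lambda/(1-\rho)^2$. Substituting $r=k*R$ in \eqref{eq:v} gives
\[
v(x)=\iint k(x+y-u)R(du)R(dy)=\int k(x-t)V(dt).
\]
The atom of $V$ contributes $k(x)$, the region $t>0$ contributes $Kv(x)$, and the region $t<0$ contributes $Hv(x)$.
\end{proof}

\begin{Theorem}\label{th:formula}
Let $W_1,W_2$ be independent copies of $W$. For every job size distribution with $\rho<1$,
\begin{align}
\alpha(x)&=\frac{x}{1-\rho}+\frac b\Lambda\int_0^xv(y)dy\label{eq:alpha}\\
&=\frac{x}{1-\rho}+\frac{b}{2\Lambda(1-\rho)^2}\,\PP(0<|W_1-W_2|\le x),\nonumber\\
\Tb^{BPS}&=\frac m{1-\rho}+\frac b{\Lambda^2}\int_0^\infty r(x)^2dx .\label{eq:mean}
\end{align}
\end{Theorem}

\begin{proof}
Equation \eqref{eq:KMR} reads $\alpha'=(K+H)\alpha'+(b/\Lambda)k+1$. Since $k$ is nonincreasing on $[0,\infty)$, we have $H\alpha'\le\Lambda\Tb^{BPS}$. Thus $\alpha'=K\alpha'+g$ with $g$ bounded, and $\alpha'=R*g$ is bounded.

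The operator $K+H$ is positive and $(K+H)1=\rho<1$, so there is only one bounded solution. By Lemma~\ref{lem:v} it is
\[
\alpha'=\frac1{1-\rho}+\frac b\Lambda\,v .
\]
This gives \eqref{eq:alpha}. The second form follows because $(1-\rho)^2V$ is the law of $W_1-W_2$. Finally, \eqref{eq:v} gives $\int_0^\infty kv=\int_0^\infty r\cdot(k*R)=\int_0^\infty r^2$, which proves \eqref{eq:mean}.
\end{proof}

The main theorem of \cite{Os} is the following special case.

\begin{Corollary}[Osipova]
Let $\Bb(x)=\sum_{i=1}^Np_ie^{-\mu_ix}$ with $p_i>0$ and distinct $\mu_i$. Let $-b_1,\dots,-b_N$ be the zeros of $1-\Lambda\sum_ip_i/(s+\mu_i)$. Then
\[
\alpha'(x)=\frac1{1-\rho}+\frac b{2\Lambda}\sum_j\frac{a_j}{b_j}e^{-b_jx},\qquad
a_j=\frac{\prod_i(\mu_i^2-b_j^2)}{\prod_{i\ne j}(b_i^2-b_j^2)} .
\]
\end{Corollary}

\begin{proof}
The $b_j$ are positive and distinct \cite[Lemma 1]{Os}. The Laplace transform of $R$ is $\prod_i(s+\mu_i)/(s+b_i)$. For imaginary $s$, the transform of $V$ is therefore
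\[
\prod_i\frac{\mu_i^2-s^2}{b_i^2-s^2}=1+\sum_j\frac{a_j}{b_j^2-s^2},
\]
and $1/(b_j^2-s^2)$ is the transform of $e^{-b_j|x|}/(2b_j)$.
\end{proof}

\subsection{The concavity of the expected conditional sojourn time}

For $x\ge0$ set
\[
\kappa(x)=1-\int_0^xk(y)dy,\qquad Q(x)=\sqrt{\kappa(x)},\qquad P(x)=\sqrt{R([0,x])}.
\]
The function $Q$ decreases from $1$ to $\sqrt{1-\rho}$, and $P$ increases from $1$ to $1/\sqrt{1-\rho}$. For regular $B$ both are twice continuously differentiable, and
\begin{equation}\label{eq:PQ}
k=-2QQ',\quad -k'=2Q'^2+2QQ'',\quad r=2PP',\quad r'=2P'^2+2PP''.
\end{equation}
Two lemmas lead from the shape of $Q$ to that of $P$, and from there to that of $\alpha$. Neither requires $r$ to be monotone.

\begin{Lemma}\label{lem:sqrt}
If $B$ is regular and $Q''>0$ on $[0,\infty)$, then $PP''\le-QQ''$ on $[0,\infty)$. In particular, $P$ is concave.
\end{Lemma}

\begin{proof}
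See the Appendix.
\end{proof}

\begin{Lemma}\label{lem:vP}
If $B$ is regular and $P$ is concave, then $v'\le2PP''$ on $[0,\infty)$.
\end{Lemma}

\begin{proof}
As $P$ is nondecreasing and concave, $P'(y)P(x+y)\ge P'(x+y)P(y)$ and $P''(x+y)\le0$ for $x,y\ge0$. Hence, by \eqref{eq:PQ},
\begin{align*}
r(y)r'(x+y)&=4P(y)P'(y)\big[P'(x+y)^2+P(x+y)P''(x+y)\big]\\
&\le4P(y)P'(y)P'(x+y)^2+4P(y)^2P'(x+y)P''(x+y)\\
&=\frac{\partial}{\partial y}\big[2P(y)^2P'(x+y)^2\big].
\end{align*}
Since $P$ is bounded and concave, $P'$ tends to $0$ at infinity. Integrating in $y$ and using $P(0)=1$, we get $\int_0^\infty r(y)r'(x+y)dy\le-2P'(x)^2$. Now \eqref{eq:v} gives $v'(x)\le r'(x)-2P'(x)^2=2P(x)P''(x)$.
\end{proof}

We come to the first main result.

\begin{Theorem}\label{th:concave}
Let $\rho<1$.
\begin{enumerate}
\item[(i)] If $Q$ is convex on $[0,\infty)$, then $\alpha+(2b/\Lambda)\sqrt{1-\rho}\,Q$ is concave. Hence $\alpha$ is concave, and it is strictly concave if $Q$ is strictly convex.
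\item[(ii)] If $B$ is continuous and $\alpha$ is concave, then $\liminf_{x\downarrow0}B(x)/x\ge\Lambda/2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) By \eqref{eq:alpha} we must show that
\begin{equation}\label{eq:conc}
x\mapsto\int_0^xv(y)dy+2\sqrt{1-\rho}\,Q(x)\quad\text{is concave.}
\end{equation}
If $B$ is regular and $Q''>0$, this follows from Lemmas~\ref{lem:sqrt} and~\ref{lem:vP}, which give $v'\le-2QQ''\le-2\sqrt{1-\rho}\,Q''$.

In general, take a smooth probability density $\varphi$ with compact support in $(0,1)$. For $0<\varepsilon<1$ put
\[
Q_\varepsilon(x)=(1-\varepsilon)\frac{\int Q(x+\varepsilon y)\varphi(y)dy}{\int Q(\varepsilon y)\varphi(y)dy}+\varepsilon e^{-x},
\qquad k_\varepsilon=-2Q_\varepsilon Q_\varepsilon' .
\]
The function $Q_\varepsilon$ is smooth with bounded derivatives. It satisfies $Q_\varepsilon(0)=1$, $Q_\varepsilon(\infty)>0$ and $Q_\varepsilon'<0<Q_\varepsilon''$. So $k_\varepsilon$ is a product of positive decreasing functions, and its mass is $1-Q_\varepsilon(\infty)^2<1$. It is thus the kernel of a regular distribution, with job arrival rate $k_\varepsilon(0)$, whose function $Q$ is $Q_\varepsilon$. Therefore \eqref{eq:conc} holds for $k_\varepsilon$.

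Let $\varepsilon\to0$. Then $Q_\varepsilon\to Q$ and, since $k$ is right-continuous, $k_\varepsilon\to k$ pointwise. The masses converge to $\rho$, so $k_\varepsilon\to k$ in $L^1$ by Scheff\'e's lemma. By \eqref{eq:res} the functions in \eqref{eq:conc} converge pointwise, and the limit is concave.

(ii) The function $r=k+k*r$ is uniformly continuous on $[0,\infty)$, because $k$ is, and $k*r$ is the convolution of an integrable function with a bounded one. Thus $v$ is continuous. Moreover $r(0)=\Lambda$ and, as $x\downarrow0$,
\[
r(x)-r(0)=-\Lambda B(x)+\Lambda^2x+o(x).
\]
Since $\int_{\mathbb R}|k(x+y)-k(y)|dy\le2\Lambda x$ and $r=k*R$, we have $\int_{\mathbb R}|r(x+y)-r(y)|dy=O(x)$. Together with uniform continuity this gives $\int_0^\infty(r(x+y)-r(y))^2dy=o(x)$. Consequently
\begin{align*}
2\int_0^\infty r(y)\big(r(y)-r(x+y)\big)dy
&=\int_0^xr(y)^2dy+\int_0^\infty\big(r(x+y)-r(y)\big)^2dy\\
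&=\Lambda^2x+o(x).
\end{align*}
Inserting both expansions in \eqref{eq:v}, we obtain
\[
v(x)-v(0)=\Lambda\big(\Lambda x/2-B(x)\big)+o(x).
\]
If $\alpha$ is concave, the left side is nonpositive, and (ii) follows.
\end{proof}

For continuous $B$, differentiating $Q'=-k/(2Q)$ gives the identity of measures
\begin{equation}\label{eq:dQ}
4Q^3\,dQ'=\Lambda\big(2\kappa\,dB-\Lambda\Bb^2dx\big),
\end{equation}
which makes the hypothesis of (i) easy to test.

\begin{Corollary}\label{cor:concave}
Let $\rho<1$.
\begin{enumerate}
\item[(a)] If $B$ has a nonincreasing density, then $\alpha$ is concave. It is strictly concave if this density is positive on $(0,\infty)$.
\item[(b)] If the mean residual life $\int_x^\infty\Bb(y)dy/\Bb(x)$ is nondecreasing on $[0,\infty)$, then $\alpha$ is concave.
\item[(c)] Let $B$ have a density $\beta$ that is nondecreasing on $(0,x_0)$ and nonincreasing on $(x_0,\infty)$ for some $x_0\ge0$. Then $\alpha$ is concave if and only if $\Lambda\le2\beta(0+)$.
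\end{enumerate}
\end{Corollary}

\begin{proof}
(a) If the density $\beta$ is nonincreasing on $[x,\infty)$, then
\begin{equation}\label{eq:tail}
\Lambda\Bb(x)^2=2\int_x^\infty\beta k\le2\beta(x)\int_x^\infty k=2\beta(x)\kappa(x)-2(1-\rho)\beta(x).
\end{equation}
By \eqref{eq:dQ}, $Q$ is convex, and strictly convex if $\beta>0$.

(b) The hypothesis says that $\int_x^\infty k$ is log-convex. Sums of log-convex functions are log-convex, so $\kappa(x)=1-\rho+\int_x^\infty k$ is log-convex. Hence $Q$ is convex.

(c) Necessity is Theorem~\ref{th:concave}(ii). Suppose that $\Lambda\le2\beta(0+)$. For $x>x_0$ we have \eqref{eq:tail}, and for $0<x<x_0$
\[
\Lambda\Bb(x)^2=\Lambda-2\int_0^x\beta k\le2\beta(0+)-2\beta(0+)\big(1-\kappa(x)\big)\le2\beta(x)\kappa(x).
\]
So $Q$ is convex by \eqref{eq:dQ}.
\end{proof}

Part (a) contains the strict concavity for hyper-exponential job sizes proved in \cite{Os}. It also applies, for instance, to the half-normal distribution and to the uniform distribution on $(0,2m)$, whose hazard rates increase. By (c), a gamma or Weibull job size gives a concave $\alpha$ exactly when its shape parameter is at most one. A lognormal job size never does.

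\subsection{The effect of the job size variability}

Let $B_0$ and $B_1$ have the same mean. We write $B_0\le_{cx}B_1$ if $\int f\,dB_0\le\int f\,dB_1$ for all convex $f$. Equivalently, $\int_y^\infty\Bb_0\le\int_y^\infty\Bb_1$ for all $y\ge0$.

The derivative of $V$ with respect to $k$ involves the measure $\Gamma=R*\check R*\check R$. It is the sum of $\delta$ and the bounded density
\[
\gamma(x)=r(-x)+\int v(|x+y|)R(dy),\qquad x\ne0 .
\]
Corollary~\ref{cor:concave}(c) shows that $v$ need not be monotone. The next lemma shows that one more convolution with $\check R$ restores monotonicity, whatever the shape of $B$.

\begin{Lemma}\label{lem:gamma}
If $B$ is regular, then $\gamma$ is nonincreasing on $(0,\infty)$, and $\gamma(-x)\ge\gamma(x)$ for all $x>0$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

This yields the second main result.

\begin{Theorem}\label{th:order}
Consider two stable BPS queues with the same batch arrival process and with job size distributions $B_0\le_{cx}B_1$. Then
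\[
\alpha_1(x)\le\alpha_0(x)\quad\text{for all }x\ge0,\qquad\text{and}\qquad\Tb_1^{BPS}\le\Tb_0^{BPS}.
\]
\end{Theorem}

\begin{proof}
The queues have the same $\Lambda$, $b$, $m$ and $\rho$. By Theorem~\ref{th:formula} it suffices to prove
\begin{equation}\label{eq:goal}
V_1([-x,x])\le V_0([-x,x]),\qquad\int_0^\infty r_1^2\le\int_0^\infty r_0^2 .
\end{equation}

First let $B_0$ and $B_1$ be regular. Put $\Delta=k_1-k_0$ and $k_t=k_0+t\Delta$ for $0\le t\le1$. This is the kernel of the regular distribution $(1-t)B_0+tB_1$. The convex order gives $\int_0^y\Delta\le0$ for all $y$, and $\int_0^\infty\Delta=0$. Hence
\begin{equation}\label{eq:sign}
\int_0^\infty\Delta(y)\psi(y)dy\le0\quad\text{for every bounded nonincreasing }\psi .
\end{equation}

By \eqref{eq:res}, $\frac d{dt}R_t=R_t*R_t*\Delta$ in total variation. So $\frac d{dt}V_t$ is the sum of $\Delta*\check\Gamma_t$ and its reflection, and
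\[
\frac d{dt}V_t([-x,x])=2\int_0^\infty\Delta(y)\,\Gamma_t([y-x,y+x])\,dy .
\]
For $y>0$ we have
\[
\Gamma_t([y-x,y+x])=\mathbf 1_{\{y\le x\}}+\int_{y-x}^{y+x}\gamma_t(u)du .
\]
This is nonincreasing in $y$, since for $y\ne x$ Lemma~\ref{lem:gamma} gives
\[
\gamma_t(y+x)\le\gamma_t(|y-x|)\le\gamma_t(y-x).
\]
By \eqref{eq:sign}, $V_t([-x,x])$ is nonincreasing in $t$.

As $\Delta\in L^2$, \eqref{eq:res} also gives $\frac d{dt}r_t=R_t*R_t*\Delta$ in $L^2$. For $y>0$ we have $\gamma_t(y)=\int r_t(y+z)(R_t*R_t)(dz)$. Therefore
\[
\frac d{dt}\int_0^\infty r_t^2=2\int_0^\infty\Delta(y)\gamma_t(y)dy\le0,
\]
again by Lemma~\ref{lem:gamma} and \eqref{eq:sign}. This proves \eqref{eq:goal} in the regular case.

In general, add to both job sizes an independent term $\varepsilon Y$, where $Y$ has a smooth density with compact support in $(0,1)$. The new distributions are regular and still ordered, and the queues are stable for small $\varepsilon$. Each kernel changes by at most $\Lambda\varepsilon$ in $L^1$. By \eqref{eq:res}, as $\varepsilon\to0$ the measures $V$ converge in total variation, and the uniformly bounded functions $r$ converge in $L^1$, hence in $L^2$. So \eqref{eq:goal} passes to the limit.
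\end{proof}

\begin{Corollary}
Fix the batch arrival process and the mean $m$, with $\rho<1$. The constant job size maximizes $\alpha(x)$ for every $x$, and it maximizes $\Tb^{BPS}$. Every hyper-exponential distribution satisfies
\[
\alpha(x)\le\frac x{1-\rho}+\frac{bm(2-\rho)}{2(1-\rho)^2}\Big(1-e^{-(1-\rho)x/m}\Big),\qquad
\Tb^{BPS}\le\frac{m(2+b)}{2(1-\rho)},
\]
with equality for the exponential distribution.
\end{Corollary}

\begin{proof}
By Jensen's inequality the constant $m$ is smallest in the convex order. A hyper-exponential variable is the product of a unit exponential variable and an independent factor of mean $m$. So it dominates the exponential variable of mean $m$, again by Jensen's inequality. For the latter, $r(x)=\Lambda e^{-(1-\rho)x/m}$, and Theorem~\ref{th:formula} gives the right-hand sides.
\end{proof}

\section{The Analysis of the Two Level Processor Sharing Queue}\label{sec:TLPS}

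\subsection{Main definitions}

Jobs now arrive one at a time, as a Poisson process of rate $\lambda$. Their sizes have distribution $F$, tail $\Fb$ and mean $m$, and $\rho=\lambda m<1$. A job has preemptive priority until it has received an amount $\theta$ of service, and PS is used within each of the two levels. We consider thresholds $\theta>0$ with $\Fb(\theta)>0$. For $x\ge0$ write
\[
\overline{X^n_x}=\int_0^xny^{n-1}\Fb(y)dy,\qquad\rho_x=\lambda\overline{X^1_x},\qquad
\Wb(x)=\frac{\lambda\overline{X^2_x}}{2(1-\rho_x)} .
\]

We use the following result of \cite{Kl}, in the form given in \cite[Section 3]{Os}. The expected conditional sojourn time $\Tb^{TLPS}(x)$ equals $x/(1-\rho_\theta)$ for $x\le\theta$, and
\begin{equation}\label{eq:TLPS}
\Tb^{TLPS}(x)=\frac{\Wb(\theta)+\theta+\alpha_\theta(x-\theta)}{1-\rho_\theta},\qquad x>\theta .
\end{equation}
Here $\alpha_\theta$ is the BPS function determined by \eqref{eq:KMR} with
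\[
\Lambda=\frac{\lambda\Fb(\theta)}{1-\rho_\theta},\qquad b=2\Lambda\big(\Wb(\theta)+\theta\big),\qquad
\Bb(x)=\frac{\Fb(\theta+x)}{\Fb(\theta)} .
\]
We mark the objects of Section~\ref{sec:BPS} for this BPS queue by $\theta$. Its load is $(\rho-\rho_\theta)/(1-\rho_\theta)<1$, and
\begin{equation}\label{eq:ktheta}
k_\theta(x)=\frac{\lambda\Fb(\theta+x)}{1-\rho_\theta},\qquad\kappa_\theta(x)=\frac{1-\rho_{\theta+x}}{1-\rho_\theta},\qquad x\ge0 .
\end{equation}

\subsection{The expected conditional sojourn time}

\begin{Theorem}\label{th:TLPS}
Let $\rho<1$.
\begin{enumerate}
\item[(i)] For every distribution $F$ and all $x>\theta$,
\[
\Tb^{TLPS}(x)=\frac{x-\theta}{1-\rho}+\frac{(\Wb(\theta)+\theta)(1-\rho_\theta)}{(1-\rho)^2}\,
\PP\big(|W_1^\theta-W_2^\theta|\le x-\theta\big).
\]
\item[(ii)] Let $F$ be continuous. Then $\Tb^{TLPS}$ is concave on $(\theta,\infty)$ for every threshold $\theta$ if and only if $x\mapsto\sqrt{1-\rho_x}$ is convex on $[0,\infty)$.
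\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Theorem~\ref{th:formula} gives
\[
\alpha_\theta(y)=\frac{1-\rho_\theta}{1-\rho}\,y+\big(\Wb(\theta)+\theta\big)\big(V_\theta([-y,y])-1\big).
\]
We substitute this in \eqref{eq:TLPS} and note that $V_\theta$ is $(1-\rho_\theta)^2/(1-\rho)^2$ times the law of $W_1^\theta-W_2^\theta$.

(ii) If $\sqrt{1-\rho_x}$ is convex, then every $Q_\theta$ is convex by \eqref{eq:ktheta}, and Theorem~\ref{th:concave}(i) applies.

Conversely, let every $\alpha_\theta$ be concave. At each $\theta>0$ where $F$ is differentiable and $\Fb(\theta)>0$, Theorem~\ref{th:concave}(ii) gives
\[
2(1-\rho_\theta)F'(\theta)\ge\lambda\Fb(\theta)^2 .
\]
The inequality is trivial where $\Fb(\theta)=0$, so it holds almost everywhere. As $dF\ge F'(x)dx$, the measure $2(1-\rho_x)dF-\lambda\Fb^2dx$ is nonnegative. Identity \eqref{eq:dQ}, with $F$ and $\lambda$ in place of $B$ and $\Lambda$, now shows that $\sqrt{1-\rho_x}$ is convex.
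\end{proof}

\subsection{The expected sojourn time}

\begin{Theorem}
For every distribution $F$ with $\rho<1$, the expected sojourn time under TLPS is
\[
\Tb(\theta)=\frac{\overline{X^1_\theta}+\Wb(\theta)\Fb(\theta)}{1-\rho_\theta}
+\frac{m-\overline{X^1_\theta}}{1-\rho}
+\frac{2(\Wb(\theta)+\theta)}{\lambda}\int_0^\infty r_\theta(x)^2dx .
\]
\end{Theorem}

\begin{proof}
Integrating $\Tb^{TLPS}$ with respect to $F$ gives the first term plus
\[
\frac{1}{1-\rho_\theta}\int_0^\infty\alpha_\theta'(x)\Fb(\theta+x)dx=\frac1\lambda\int_0^\infty\alpha_\theta'k_\theta .
\]
Here $\alpha_\theta'=(1-\rho_\theta)/(1-\rho)+2(\Wb(\theta)+\theta)v_\theta$. The other two terms now follow from $\int_0^\infty k_\theta=\lambda(m-\overline{X^1_\theta})/(1-\rho_\theta)$ and $\int_0^\infty k_\theta v_\theta=\int_0^\infty r_\theta^2$.
\end{proof}

\section{Conclusion}

The extra delay that batches cause under PS is governed by the difference of two independent FCFS waiting times. From this representation we derived a square-root criterion for the concavity of the expected conditional response time. The criterion is exact for unimodal densities, and for TLPS with a continuous distribution when all thresholds are considered together. For a single BPS queue with an arbitrary distribution we have shown only that it is sufficient. We also proved that job sizes that are larger in the convex order never give larger expected response times in BPS.

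\section{Appendix}

\noindent\textbf{Lemma \ref{lem:sqrt}.} \emph{If $B$ is regular and $Q''>0$ on $[0,\infty)$, then $PP''\le-QQ''$ on $[0,\infty)$.}

\begin{proof}
We first prove the inequality at any $x\ge0$ such that $P''\le0$ on $[0,x)$. For $0\le s\le x$ put
\[
f(s)=P(x-s),\qquad p(s)=P'(x-s),\qquad q(s)=-Q'(s).
\]
These functions are nonnegative, and $f'=-p$, $p'\ge0$, $q'=-Q''$ on $(0,x)$. Define
\[
w=qf-Qp,\qquad\Phi=q^2f^2-w_+^2,
\]
where $w_+=\max(w,0)$. The function $\Phi$ is continuously differentiable. We have
\[
w'=-Q''f-Qp'\le-Q''f,\qquad qf-w_+\le qf-w=Qp .
\]
Therefore, on $(0,x)$,
\begin{align*}
-\Phi'&=2q^2fp+2qQ''f^2+2w_+w'\\
&\le2q^2fp+2Q''f\,(qf-w_+)\\
&\le2fp\,(q^2+QQ'')=-\tfrac12k'(s)\,r(x-s),
\end{align*}
where the last step is \eqref{eq:PQ}. Integration gives
\[
\int_0^xk'(s)r(x-s)ds\le2\Phi(x)-2\Phi(0).
\]
Since $f(x)=1$, we have $\Phi(x)\le Q'(x)^2$. Since $Q(0)=1$, $q(0)=\Lambda/2$ and $w_+^2\le w^2$, we have
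\[
\Phi(0)\ge\Lambda P(x)P'(x)-P'(x)^2=\tfrac12\Lambda r(x)-P'(x)^2 .
\]
With these bounds, \eqref{eq:dr} becomes
\[
r'(x)\le k'(x)+2Q'(x)^2+2P'(x)^2 .
\]
By \eqref{eq:PQ}, this is $P(x)P''(x)\le-Q(x)Q''(x)$.

Suppose now that the closed set $\{x\ge0:P''(x)\ge0\}$ is not empty. The argument above applies at its smallest point and gives $P''<0$ there, a contradiction. So $P''<0$ everywhere, and the inequality holds for all $x$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:gamma}.} \emph{If $B$ is regular, then $\gamma$ is nonincreasing on $(0,\infty)$, and $\gamma(-x)\ge\gamma(x)$ for all $x>0$.}

\begin{proof}
From $R=\delta+k*R$ we get $\Gamma=V+\check k*\Gamma$. The densities involved are continuous away from $0$, so
\begin{equation}\label{eq:gamma}
\gamma(x)=v(|x|)+k(-x)+\int_0^\infty k(a)\gamma(x+a)da,\qquad x\ne0 .
\end{equation}
On $(0,\infty)$ this reads $v=(I-K^*)\gamma$. The function $\tau(x)=-\gamma'(x)=-\int v'(x+y)R(dy)$ is bounded on $(0,\infty)$, and $-v'=(I-K^*)\tau$. Differentiating the first form of \eqref{eq:veq} gives $v'=k'+Kv'-Hv'$. Hence
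\[
(I-K+H)(I-K^*)\tau=-k'\ge0 .
\]

Write the operator on the left as $I-M$, so that $M=K+K^*-H-KK^*+HK^*$. With $d=|x-t|$ and $z=\min(x,t)$, the kernel of $M$ is
\[
M(x,t)=k(d)-k(x+t)-\int_0^zk(u)k(d+u)du+\int_0^tk(u)k(x+t-u)du .
\]
In the first integral $k(d+u)\le k(d)$. In the second, $k(x+t-u)\ge k(x+t)$ and $t\ge z$. Thus
\[
M(x,t)\ge\kappa(z)\big(k(d)-k(x+t)\big)\ge0 .
\]
Moreover $K^*1=\rho$ and $K1\le\rho$, so
\[
M1=1-(1-\rho)(1-K1+H1)\le1-(1-\rho)^2 .
\]
So $M$ is a positive operator of norm less than one on the bounded functions. It follows that $\tau=\sum_{n\ge0}M^n(-k')\ge0$, which is the first claim.

For $x>0$ put $D(x)=\gamma(-x)-\gamma(x)$. By \eqref{eq:gamma},
\[
D(x)=k(x)+\int_0^\infty k(a)\big[\gamma(a-x)-\gamma(a+x)\big]da .
\]
By the first claim, the bracket is nonnegative for $a>x$. For $a<x$ it is at least $\gamma(a-x)-\gamma(x-a)=D(x-a)$. Hence $D\ge KD$, and by iteration $D\ge K^nD$ for all $n$. Since $D$ is bounded and $K$ has norm at most $\rho<1$, we conclude that $D\ge0$.
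\end{proof}

\end{document}
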